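# Optimal model averaging for autoregressions with outliers: a sharp threshold

Claude

*Autonomous unpublished manuscript*

SUMMARY: In an autoregression, each outlier spoils one response and then reappears as a covariate at every lag. We determine how many outliers optimal model averaging can tolerate in this setting. We consider zero-mean stationary autoregressions of possibly infinite order, with known upper and lower bounds on the spectral density and a known bound on the decay of the coefficients. The candidate models have orders $1,\ldots,p$, where $p\to\infty$ and $p=o(\sqrt n)$. Let $R^*$ be the asymptotic risk of the best weights for predicting an independent replicate when the data are clean, and suppose that $nR^*\to\infty$ uniformly. An adversary who sees the whole series replaces up to $\alpha_n n\sqrt{R^*}$ observations. For Gaussian innovations, we prove that $R^*$ can be attained uniformly, with leading constant one, if and only if $\alpha_n\to0$. A Mallows-type criterion attains it, even in cases where every row of the lagged design matrix is contaminated. The main step shows that the sample autocovariances of the unobserved clean series can be recovered with asymptotically negligible error. For innovations that are unknown Lipschitz functions of normal variables, an explicit procedure is optimal with $\log n$ times fewer outliers. The procedures are not claimed to be computationally efficient.

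KEY WORDS: Asymptotic optimality; Autoregression; Mallows-type criterion; Model averaging; Optimal transport; Outlier propagation.

## 1 Introduction

Autoregressions of growing order are a standard tool for prediction, and their theory for clean data is well developed. Shibata (1980) proved that the order chosen by AIC predicts an independent replicate asymptotically as well as the best order. Ing and Wei (2005) treated prediction of the same realization, and Jirak and Köstenberger (2024) obtained sharp oracle inequalities. Model averaging replaces the choice of an order by a choice of weights. Hansen (2007) proposed the Mallows criterion for this purpose, Liao et al. (2021) studied time series models with a diverging number of parameters, and Peng et al. (2023) established optimality over all nested regression models with continuous weights.

Outliers are particularly harmful here, because one wrong observation enters $k+1$ rows of a regression of order $k$. This is known as the propagation of outliers. Robust proposals include generalized M (GM) estimators (Denby and Martin, 1979), data cleaning by robust filters (Martin and Thomson, 1982), bounded innovation propagation (Muler et al., 2009), and removal of the observations that follow a detected outlier (Yang and Sandberg, 2026). Martin and Yohai (1986) introduced the general replacement model, and Ruwanpathirana and Tyagi (2026) studied first-order vector autoregressions under adversarial corruption. These papers concern estimation rather than the optimal choice among models of growing order.

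Ronchetti (1997) named robust model selection for time series as a problem needing further work, and Muler et al. (2009, Remark 1) suggested exploring a robust final prediction error. For regression with independent errors, Wang et al. (2024) derived a robust Mallows-type criterion for averaging GM-estimators. They proved asymptotic optimality for a fixed number of models of fixed dimension, and left autoregressive sequences and diverging dimensions open. To our knowledge, no published procedure is known to retain Shibata's efficiency, or its model averaging analogue, under a growing number of adversarial outliers.

The purpose of this article is to find the exact tolerance. Suppose that there are $s$ outliers, and that the best order $k$ has risk of order $k/n$. Counting spoiled rows suggests that $s$ must be smaller than $n/k$. Estimating each autocovariance robustly, with error $s/n$, gives a total squared error $ks^2/n^2$, which is negligible only for $s=o(\sqrt n)$. We show that neither restriction is necessary. For the Gaussian processes of Section 2, the threshold is
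$$s=o\big(n\sqrt{R^*}\big),$$
which is $o(\sqrt{nk})$ in the situation just described. Below it, a Mallows-type criterion attains the optimal risk $R^*$ of clean data with leading constant one. At any fixed positive multiple of $n\sqrt{R^*}$, no estimator does so uniformly. The threshold balances $R^*$ against $(s/n)^2$, the usual cost of contamination for independent Gaussian observations (Chen et al., 2018). In this sense, propagation costs nothing.

Our procedure repairs the series by moving it to a nearby well-behaved one. The idea is related to resilience (Steinhardt et al., 2018), and a direct version of it loses a factor $\log n$. To remove this factor, we show that two laws which can be coupled with few changed coordinates have another coupling that is short in Euclidean distance and still cheap for a bounded coordinatewise cost. This adapts the displacement convexity of McCann (1997); see Cordero-Erausquin et al. (2004) for general convex costs. The duality theorem of Strassen (1965) then turns the statement about laws into a statement about individual series. Transport duality was used for a different adversarial problem by Bhagoji et al. (2019).

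Section 2 gives the framework. Section 3 presents the repair and the weight selection criterion, and Section 4 establishes optimality and its converse. Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2 Model framework and model averaging estimator

Let $X=(X_1,\ldots,X_n)^T$ be taken from the stationary solution of
$$X_t=\sum_{j\ge1}a_jX_{t-j}+e_t .$$
Write $\boldsymbol a=(a_1,a_2,\ldots)^T$, $A(z)=1-\sum_j a_jz^j$ and $\sigma^2=\mathrm{Var}(e_t)$. The spectral density, multiplied by $2\pi$, is $f(\omega)=\sigma^2|A(e^{i\omega})|^{-2}$. The candidate models are the autoregressions of orders $1,\ldots,p$. We fix known constants $K\ge4$ and $\nu>0$.

ASSUMPTION 1: $A$ has no zero in $|z|\le1$, $\sum_j j^{1+\nu}a_j^2\le K$, and $2/K\le f\le K/2$.

ASSUMPTION 2: $e_t=\sigma h(Z_t)$, where the $Z_t$ are independent $\mathcal N(0,1)$ variables and $h$ is an unknown $K$-Lipschitz function with $\mathrm Eh(Z_t)=0$ and $\mathrm Eh^2(Z_t)=1$.

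ASSUMPTION 3: $p=p_n\to\infty$ and $p^2/n\to0$.

A model is Gaussian if $h(z)=z$. Models may change with $n$.

Let $d(x,y)$ be the number of coordinates in which $x$ and $y$ differ. We observe only a series $Y$. An *adversary with budget $s$* is any rule that produces $Y$ with $d(X,Y)\le s$. It may use $X$, the true model and additional randomness.

Let $\Gamma$ be the infinite autocovariance matrix, and put $\langle \boldsymbol c,\boldsymbol c'\rangle_\Gamma=\boldsymbol c^T\Gamma\boldsymbol c'$. When a coefficient vector $\boldsymbol c$ is used for one-step prediction of an independent clean replicate, its mean squared error exceeds $\sigma^2$ by
$$L(\boldsymbol c)=\|\boldsymbol c-\boldsymbol a\|_\Gamma^2 .$$
Let $\boldsymbol a_{(k)}$ minimize $L$ among vectors supported on the first $k$ lags, and put $b_k=L(\boldsymbol a_{(k)})$. For $\boldsymbol w$ in the unit simplex $\mathcal W$ of $\mathbb R^p$, define
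$$R_k=b_k+\frac{\sigma^2k}{n},\qquad R(\boldsymbol w)=\sum_{k,l\le p}w_kw_l\Big\{b_{k\vee l}+\frac{\sigma^2(k\wedge l)}{n}\Big\},\qquad R^*=\min_{\boldsymbol w\in\mathcal W}R(\boldsymbol w).$$
Here $R_k$ is Shibata's asymptotic risk of order $k$ for clean data, and $R(\boldsymbol w)$ is the corresponding quantity for an average; see (S12). Clearly $R^*\le\min_kR_k$.

From $Y$ we construct a repaired series $\widetilde X\in\mathbb R^n$, which we extend by zero. Let
$$\widetilde\sigma^2(\boldsymbol c)=n^{-1}\sum_{t\in\mathbb Z}\Big(\widetilde X_t-\sum_jc_j\widetilde X_{t-j}\Big)^2 .$$
The Yule–Walker estimator $\widetilde{\boldsymbol a}_{(k)}$ minimizes this function over vectors supported on the first $k$ lags, and $\widetilde\sigma_k^2$ denotes the minimum. We set $\widetilde{\boldsymbol a}_{(k)}=0$ if $\widetilde X=0$. The model averaging estimator is
$$\widetilde{\boldsymbol a}(\boldsymbol w)=\sum_{k=1}^pw_k\widetilde{\boldsymbol a}_{(k)} .$$

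## 3 Weight selection criterion with a contaminated series

### 3.1 Recovery of the clean sample autocovariances

Functions on $[-\pi,\pi]$ carry the inner product and norm of $L_2(d\omega/2\pi)$. Let $\mathcal T_k$ be the space of real even trigonometric polynomials of degree at most $k$. Let $T(u)$ be the $n\times n$ Toeplitz matrix of the Fourier coefficients of $u$. For $x\in\mathbb R^n$, put
$$\widehat\gamma_j(x)=n^{-1}\sum_{t=1}^{n-|j|}x_tx_{t+|j|},\qquad I_k(x)=\sum_{|j|\le k}\widehat\gamma_j(x)e^{ij\omega}\in\mathcal T_k .$$
Thus $\|I_k(x)-I_k(x')\|$ is the Euclidean distance between two vectors of sample autocovariances. For $u\in\mathcal T_k$,
$$n\langle u,I_k(x)-I_k(x')\rangle=(x-x')^TT(u)(x+x').\tag{1}$$
The right-hand side has only one term for each changed observation. It is small if the filtered series $T(u)x$ and $T(u)x'$ have few large entries.

Accordingly, let $\tau_\lambda(z)=(|z|-\lambda)_+$ act coordinatewise. Define $\mathcal B(\lambda)$ as the set of $x\in\mathbb R^n$ such that
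$$\|\tau_\lambda\{T(u)x\}\|\le C_0\big(\sqrt n\,e^{-\lambda^2/C_0}+n^{1/8}\sqrt k\big)\quad\text{for all }1\le k\le p,\ u\in\mathcal T_k,\ \|u\|\le1 .$$
The constant $C_0=C_0(K)$ is fixed in Lemma S1. With $\lambda_n=(C_0\log n)^{1/2}$, let $\mathcal C^\circ(Y)$ minimize $d(x,Y)$ over $x\in\mathcal B(\lambda_n)\cap[-\lambda_n,\lambda_n]^n$.

THEOREM 1: *Suppose that Assumptions 1–3 hold and $n$ is large. There is a constant $C=C(K)$ such that, with probability at least $1-2n^{-4}$,*
$$\|I_k\{\mathcal C^\circ(Y)\}-I_k(X)\|\le\delta\sqrt{R_k}+\frac{C\log n}{\delta}\cdot\frac{d(X,Y)}n$$
*simultaneously for all $Y\in\mathbb R^n$, $1\le k\le p$ and $0<\delta\le1$.*

Proof. See Section S2.

For Gaussian models, the logarithm can be removed.

THEOREM 2: *Suppose that Assumption 3 holds, and let $\delta>0$. There are a constant $\Lambda(\delta)$, depending only on $(\delta,K,\nu)$, and Borel maps $\mathcal C_\delta:\mathbb R^n\to\mathbb R^n$, depending only on $(n,p,\delta,K,\nu)$, with the following property. For all large $n$ and every Gaussian model satisfying Assumption 1,*
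$$\|I_k\{\mathcal C_\delta(Y)\}-I_k(X)\|\le\delta\sqrt{R_k}+\Lambda(\delta)\frac{d(X,Y)}n\tag{2}$$
*holds simultaneously for all $Y\in\mathbb R^n$ and $1\le k\le p$, with probability at least $1-2n^{-4}-Ce^{-nR^*/K}$. Here $C=C(K,\nu)$.*

Proof. See Section S3.

REMARK 1: Inequality (2) compares the repaired series with the *realized* clean series. Its first term can be made an arbitrarily small fraction of $\sqrt{R_k}$, which a bound on convergence rates would not provide. Its second term does not grow with the number of lags. Neither repair uses the number of outliers.

### 3.2 A robust Mallows-type criterion of weight choice

For $0<\kappa\le1$, we choose $\widehat{\boldsymbol w}$ by minimizing
$$C_n(\boldsymbol w)=(1-\kappa)\,\widetilde\sigma^2\{\widetilde{\boldsymbol a}(\boldsymbol w)\}+\kappa\sum_{k=1}^pw_k\widetilde\sigma_k^2+\frac{2\widetilde\sigma_p^2}{n}\sum_{k=1}^pw_kk\tag{3}$$
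over $\mathcal W$. Given $\widetilde X$, this is a convex quadratic program.

REMARK 2: At $\kappa=0$, (3) is the criterion of Hansen (2007) applied to the repaired series. At $\kappa=1$, it selects an order $\widehat k$ minimizing $\widetilde\sigma_k^2+2k\widetilde\sigma_p^2/n$. The interpolation comes from Q-aggregation (Dai et al., 2012). We let $\kappa\to0$ slowly, so that small recovery errors in poor models cannot distort the weights.

## 4 Asymptotic properties of the proposed estimator

### 4.1 Asymptotic optimality

Fix a sequence $N_n\to\infty$, which may diverge arbitrarily slowly. Let $\mathcal A_n$ be the class of models that satisfy Assumptions 1 and 2 and have $nR^*\ge N_n$. Let $\mathcal G_n$ be its Gaussian subclass.

THEOREM 3: *Suppose that Assumption 3 holds, and let $0<\alpha_n\to0$. There are sequences $\delta_n\to0$ and $\kappa_n\to0$, not depending on the model or the adversary, such that criterion (3) with $\kappa=\kappa_n$ satisfies*
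$$\frac{L\{\widetilde{\boldsymbol a}(\widehat{\boldsymbol w})\}}{R^*}=1+o_p(1)\tag{4}$$
*in each of the following cases:*

*(a) for $\widetilde X=\mathcal C_{\delta_n}(Y)$, uniformly over $\mathcal G_n$ and all adversaries with budget $\alpha_nn\sqrt{R^*}$;*

*(b) for $\widetilde X=\mathcal C^\circ(Y)$, uniformly over $\mathcal A_n$ and all adversaries with budget $\alpha_nn\sqrt{R^*}/\log n$.*

*In both cases, the order $\widehat k$ of Remark 2 attains Shibata's bound: $L(\widetilde{\boldsymbol a}_{(\widehat k)})/\min_kR_k=1+o_p(1)$, with the same uniformity.*

Proof. See Section S4.

The innovation variance is excluded from both the numerator and the denominator of (4). If it were included, every consistent estimator would give a ratio tending to one.

### 4.2 Sharpness of the threshold

THEOREM 4: *Suppose that Assumption 3 holds and $N_n=o(p\wedge n^{1/(2+\nu)})$. For every fixed $\alpha\in(0,1]$ and every sequence of estimators $\widehat{\boldsymbol a}(Y)$,*
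$$\liminf_{n\to\infty}\ \sup\ \mathrm P\Big\{L(\widehat{\boldsymbol a})>\Big(1+\frac{\alpha^2}{400}\Big)R^*\Big\}>0,$$
*where the supremum is over $\mathcal G_n$ and all adversaries with budget $\alpha n\sqrt{R^*}$.*

Proof. See Section S5.

Theorem 4 covers all estimators, whether or not they average models. Under its conditions, uniform optimality over $\mathcal G_n$ with budget $\alpha_nn\sqrt{R^*}$ is therefore possible if and only if $\alpha_n\to0$. The proof uses only models with $nR^*\asymp N_n$, so the threshold is sharp at every risk level in the stated range.

### 4.3 Examples

<u>Algebraic decay</u>: Consider a Gaussian model satisfying Assumption 1 with $|a_j|\asymp j^{-\beta-1/2}$, where $\beta>1/2$, and let $p\ge n^{1/(2\beta+1)}$. By (S13), $R^*\asymp\min_kR_k\asymp n^{-2\beta/(2\beta+1)}$. Hence Theorem 3 allows
$$s=o\big(n^{(\beta+1)/(2\beta+1)}\big).$$
For $\beta=3/4$, the best order is of size $n^{2/5}$, and $o(n^{7/10})$ outliers are allowed. With $n^{2/3}$ equally spaced outliers, every row of the best regression contains a diverging number of them, and (4) still holds.

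<u>Geometric decay</u>: For a Gaussian ARMA model that satisfies Assumption 1 and has a nontrivial moving average part, $R^*\asymp(\log n)/n$ when $p/\log n\to\infty$. Theorem 3 then allows $o(\sqrt{n\log n})$ outliers.

## 5 Concluding remarks

We have determined the number of outliers under which optimal model averaging remains possible for a class of Gaussian autoregressions. The lag structure does not reduce this number, because the clean sample autocovariances can be recovered jointly with a contamination error that is free of the order.

Several questions remain. The map $\mathcal C^\circ$ is explicit, whereas $\mathcal C_\delta$ uses sets whose existence follows from duality. We have no efficient algorithm for either. We also do not know whether the logarithm in Theorem 3(b) is necessary for an unknown innovation law. Finally, our loss refers to a clean replicate. Forecasting the contaminated series itself requires a restriction on the positions of the outliers, since an adversary could otherwise replace the most recent observations.

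## Supplementary Materials

### S1 Preliminary results

Throughout, $C$ denotes constants depending only on $(K,\nu)$, and $n$ is large enough that $p\le\sqrt n$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal T_k$. We use the bounds $\|T(u)\|_{\rm op}\le\|u\|_\infty$ and $\|T(u)\|_F^2\le n\|u\|^2$. For $u\in\mathcal T_k$, we also have $\|u\|_\infty\le\sqrt{2k+1}\,\|u\|$.

Kolmogorov's formula gives $2/K\le\sigma^2\le K/2$, and the spectrum of $\Gamma$ lies in the same interval. Let $A_k$ be the autoregressive polynomial of $\boldsymbol a_{(k)}$. Then
$$\sum_{j>k}a_j^2\le\|\boldsymbol a_{(k)}-\boldsymbol a\|^2\le Kb_k\le K^2\sum_{j>k}a_j^2\le C/k,\qquad\|A_k\|_\infty\le C.\tag{S1}$$
The last bound follows from $\|A_k\|_\infty\le1+\sum_j|a_j|+\sqrt k\,\|\boldsymbol a_{(k)}-\boldsymbol a\|$.

The moving average operator taking $(e_t/\sigma)$ to $(X_t)$ has norm at most $\sqrt K$. Gaussian concentration, applied after truncating the moving average and passing to the limit, gives for every 1-Lipschitz $F$
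$$\mathrm P\{|F(X)-\mathrm EF(X)|>C\sqrt t\}\le2e^{-t}.\tag{S2}$$
In the same way, the moment inequality of Whittle (1960) for quadratic forms in independent variables gives
$$\mathrm E|\Xi-\mathrm E\Xi|^4\le C\|U\|_F^4\quad\text{for }\Xi=\sum_{s,t\in\mathbb Z}U_{st}X_sX_t,\tag{S3}$$
whenever $U$ has finite rank. The constants in (S2) and (S3) depend only on $K$. In particular,
$$\|\mathrm EI_k(X)-\Pi_kf\|\le Ck/n,\qquad\mathrm E\|I_k(X)-\Pi_kf\|^2\le Ck/n.\tag{S4}$$

LEMMA S1: *If $C_0=C_0(K)$ is large enough, then $\mathrm P\{X\notin\mathcal B(\lambda)\}\le n^{-4}$ for each $\lambda\ge0$, and $\mathrm P(\max_t|X_t|>\lambda_n)\le n^{-4}$.*

Proof. The second claim follows from (S2). For the first, fix $k\le p$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that, in any norm $\|\cdot\|_*$, a Euclidean unit ball has an $r$-net of log-cardinality at most $C(\mathrm E\|G\|_*/r)^2$, where $G$ is standard Gaussian. In $\mathcal T_k$, each $G(\omega)$ has variance at most $2k+1$. By Bernstein's inequality, $\|G\|_\infty$ is at most twice its maximum over a grid of $O(k)$ points. Hence $\mathrm E\|G\|_\infty\le C\sqrt{k\log n}$.

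Put $r_j=2n^{1/4-j/10}$ for $0\le j\le7$. Choose $r_j$-nets of the unit ball of $\mathcal T_k$ in the supremum norm, the first being $\{0\}$. For $u$ in this ball, let $u_j$ be its approximation in net $j$. There are at most $\exp(Ck\log n/r_j^2)$ possible increments $u'=u_j-u_{j-1}$. Each satisfies $\|u'\|\le2$ and $\|u'\|_\infty\le C(r_{j-1}\wedge\sqrt k)$.

By (S2), the coordinates of $T(u')X$ are uniformly sub-Gaussian. Thus $\|\tau_{\lambda/7}\{T(u')X\}\|$ has mean at most $C\sqrt n\,e^{-\lambda^2/C}$. It is also $\|u'\|_\infty$-Lipschitz in $X$. By (S2) and a union bound, outside an event of probability $n^{-5}$ all these variables exceed their means by at most
$$C(r_{j-1}\wedge\sqrt k)\big(k\log n/r_j^2+\log n\big)^{1/2}\le Cn^{1/10}\sqrt{k\log n}\le Cn^{1/8}\sqrt k,$$
and $\|X\|\le C\sqrt n$. The remainder then satisfies $\|T(u-u_7)X\|\le Cr_7\sqrt n\le Cn^{1/8}$.

Now use $\tau_\lambda(z_1+\cdots+z_7+z)\le\sum_j\tau_{\lambda/7}(z_j)+|z|$, and take a union bound over $k$. ∎

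LEMMA S2: *Let $|\cdot|_*\le\|\cdot\|$ be a seminorm on $\mathcal T_k$, where $k\le p$, and let $\Xi=|I_k(X)-\Pi_kf|_*$. For $t\ge1$,*
$$\mathrm P\big\{X\in\mathcal B(0),\ |\Xi-(\mathrm E\Xi^2)^{1/2}|>C\sqrt{t/n}\big\}\le2e^{-t}.$$

Proof. By (1), $\Xi$ is a $C/\sqrt n$-Lipschitz function on $\mathcal B(0)$. Extend it to a nonnegative function $\Xi'$ on $\mathbb R^n$ with the same Lipschitz constant. Since $0\in\mathcal B(0)$, both variables have $L_4$ norm at most $C\sqrt n$. They differ with probability at most $n^{-4}$, so their $L_2$ distance is at most $C/\sqrt n$. Apply (S2) to $\Xi'$, whose mean and $L_2$ norm differ by at most $C/\sqrt n$. ∎

### S2 Proof of Theorem 1

Work on the two events of Lemma S1 with $\lambda=\lambda_n$, and put $s=d(X,Y)$. Since $X$ is feasible, $\widetilde X=\mathcal C^\circ(Y)$ differs from $X$ on a set $S$ of at most $2s$ indices. Thus $\|\widetilde X-X\|\le2\lambda_n\sqrt{2s}$.

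For a unit vector $u\in\mathcal T_k$, the restrictions of $T(u)X$ and $T(u)\widetilde X$ to $S$ have norm at most $\lambda_n\sqrt{2s}+2C_0n^{1/8}\sqrt k$. By (1),
$$\|I_k(\widetilde X)-I_k(X)\|\le C\frac{s\log n}n+C\Big(\frac{s\log n}n\Big)^{1/2}n^{1/8}\Big(\frac kn\Big)^{1/2}.$$
Since $k\le\sqrt n$, we have $n^{1/8}(k/n)^{1/2}\le(k/n)^{1/4}\le(KR_k)^{1/4}$. The inequality between the arithmetic and geometric means finishes the proof. ∎

### S3 Proof of Theorem 2

Let $\mathcal F$ be the set of even measurable functions with values in $[1/K,K]$. For $g\in\mathcal F$, put $P_g=\mathcal N\{0,T(g)\}$. Write $D$ for relative entropy.

LEMMA S3: *For $g,g'\in\mathcal F$ and any law $Q$,*
$$D(Q\|P_g)\le C\{D(Q\|P_{g'})+n\|g-g'\|^2\}.$$

Proof. The eigenvalues $l_i$ of $T(g)^{-1/2}T(g')T(g)^{-1/2}$ lie in $[K^{-2},K^2]$, and $\sum_i(l_i-1)^2\le K^2n\|g-g'\|^2$. Put $\ell=\log(dP_{g'}/dP_g)$ and $t=1/(2K^2)$. Then
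$$\log\mathrm E_{P_{g'}}e^{t\ell}=-\tfrac12\sum_i\big[\log\{1-t(l_i-1)\}+t\log l_i\big]\le C\sum_i(l_i-1)^2,$$
because the linear terms cancel. The entropy inequality gives $t\,\mathrm E_Q\ell\le D(Q\|P_{g'})+\log\mathrm E_{P_{g'}}e^{t\ell}$. Finally, $D(Q\|P_g)=D(Q\|P_{g'})+\mathrm E_Q\ell$. ∎

LEMMA S4: *Let $Q,Q'$ have bounded densities and compact supports in $\mathbb R^n$. Let $c(x,x')=\sum_tc_0(x_t,x_t')$, where $c_0$ is smooth and $\partial_1\partial_2c_0<0$. If $(V,V')$ is a coupling of $Q,Q'$ minimizing $\mathrm Ec(V,V')$, then for every $g\in\mathcal F$,*
$$\mathrm E\|V-V'\|^2\le4K\{D(Q\|P_g)+D(Q'\|P_g)\}.$$

Proof. By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous $\chi$ such that the minimum
$$\varphi(x)=\min_{y\in\operatorname{supp}Q'}\{c(x,y)-\chi(y)\}$$
is attained at $y=x'$ whenever $(x,x')$ belongs to the support of the coupling. The function $\varphi$ is locally semiconcave. By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every $x$ it has a second-order expansion and its gradient has the corresponding first-order expansion.

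At such an $x$, with $(x,x')$ in the support, $c(\cdot,x')-\varphi$ has a minimum. Therefore
$$\partial_1c_0(x_t,x_t')=\partial_t\varphi(x),\qquad S(x):=\nabla_x^2c(x,x')-\nabla^2\varphi(x)\succeq0 .$$
The first equation determines $x'=F(x)$, since $\partial_1c_0(x_t,\cdot)$ is strictly decreasing. Differentiating it gives
$$\nabla F=\operatorname{diag}(-\partial_1\partial_2c_0)^{-1}S .$$
This matrix is similar to a positive semidefinite matrix. Its eigenvalues are therefore real and nonnegative, and
$$\det\{(\mathrm{Id}+\nabla F)/2\}\ge(\det\nabla F)^{1/2}.\tag{S5}$$

Exchanging the roles of $Q$ and $Q'$ shows that $F$ is injective on a set of full $Q$-measure. The map $x\mapsto x+F(x)$ is also injective. Indeed, if $x\ne y$ and $F(x)-F(y)=y-x$, then
$$c\{x,F(x)\}+c\{y,F(y)\}-c\{x,F(y)\}-c\{y,F(x)\}=\sum_t\int_{y_t}^{x_t}\!\int_{F_t(y)}^{F_t(x)}\partial_1\partial_2c_0>0,$$
which contradicts the minimizing property of $F(x)$ and $F(y)$.

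We use the following change of variables formula (Ambrosio et al., 2008, Lemma 5.5.3). Under an injective, approximately differentiable map, the image of a density is absolutely continuous exactly when the Jacobian determinant is nonzero almost surely. In that case, the density is divided by the absolute determinant.

Let $\mathcal E$ denote differential entropy, and put $\overline V=(V+V')/2$. The formula gives
$$\mathcal E(V')=\mathcal E(V)+\mathrm E\log\det\nabla F(V),\qquad\mathcal E(\overline V)=\mathcal E(V)+\mathrm E\log\det\frac{\mathrm{Id}+\nabla F(V)}2 .$$
All three laws have bounded densities and compact supports, so the entropies are finite. By (S5), $\mathcal E(\overline V)\ge\{\mathcal E(V)+\mathcal E(V')\}/2$. The negative log-density of $P_g$ has Hessian at least $\mathrm{Id}/K$. Consequently,
$$0\le D\{\operatorname{law}(\overline V)\|P_g\}\le\tfrac12\{D(Q\|P_g)+D(Q'\|P_g)\}-\frac{\mathrm E\|V-V'\|^2}{8K}.\qquad∎$$

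LEMMA S5: *For every $\eta>0$, there are $\lambda$ and $\Lambda_0$, depending only on $(\eta,K)$, such that the following holds for large $n$. Let $(U,U')$ be any coupling of laws $Q,Q'$ that have bounded densities and are supported in $\mathcal B=\mathcal B(0)\cap\mathcal B(\lambda)$. Then for every $g\in\mathcal F$,*
$$\|\mathrm EI_p(U)-\mathrm EI_p(U')\|\le\Lambda_0\frac{\mathrm Ed(U,U')}n+\eta\Big\{\frac{D(Q\|P_g)+D(Q'\|P_g)}n\Big\}^{1/2}.$$

Proof. Given $\epsilon>0$, choose $\lambda\ge1$ so that, for large $n$, $\|\tau_\lambda\{T(u)x\}\|\le\epsilon\sqrt n$ for all $x\in\mathcal B$ and all unit $u\in\mathcal T_p$. By (1), for $x,x'\in\mathcal B$,
$$n\|I_p(x)-I_p(x')\|\le2\lambda\|x-x'\|_1+2\epsilon\sqrt n\,\|x-x'\|.$$
Taking $u=1$ in the definition of $\mathcal B(0)$ shows that $\|x\|,\|x'\|\le C\sqrt n$. With $M=\lambda/\epsilon$, at most $Cn/M^2$ indices have $|x_t|\vee|x_t'|>M$. Hence
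$$\|x-x'\|_1\le(1+M^2)\sum_t|\arctan x_t-\arctan x_t'|+CM^{-1}\sqrt n\,\|x-x'\|.$$

For $\iota>0$, let $c_0(y,y')=\{(\arctan y-\arctan y')^2+\iota^2\}^{1/2}$. This cost satisfies the conditions of Lemma S4, and $c\le\pi d+n\iota$. We have shown that
$$\|I_p(x)-I_p(x')\|\le2\lambda(1+M^2)\frac{c(x,x')}n+C\epsilon\frac{\|x-x'\|}{\sqrt n}.$$
The left-hand side in the lemma depends only on the marginal laws. We may therefore bound it by integrating the last inequality under an optimal coupling $(V,V')$ for $c$. Optimality gives $\mathrm Ec(V,V')\le\pi\,\mathrm Ed(U,U')+n\iota$, and Lemma S4 bounds the second term. Let $\iota\to0$, and take $\epsilon$ to be a small multiple of $\eta$. ∎

We now prove the theorem. The constants $H,C_1,C_2,C_3$ below depend only on $(K,\nu)$. The number $\eta$ is chosen last, and $\mathcal B$ and $\Lambda_0$ are those of Lemma S5.

*Step 1: nets of models.* Let $\mathcal F_k=\{g\in\mathcal F:1/g\in\mathcal T_k\}$. For $g,g'\in\mathcal F_k$,
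$$K^{-2}\|g-g'\|^2\le\langle g-g',1/g'-1/g\rangle\le K^2\|\Pi_k(g-g')\|\,\|g-g'\|.$$
Thus
$$\|g-g'\|\le K^4\|\Pi_k(g-g')\|.\tag{S6}$$
Fix an integer $m\ge1$, and put $k=m\wedge p$ and $r=\sqrt{m/n}$. Let $\mathcal V$ be a maximal $r$-separated subset of $\mathcal F_k$. By (S6) and a volume comparison in dimension $k+1\le2m$, the set $\mathcal V$ is finite, and at most $(3K^4j)^{2m}$ of its points lie within $jr$ of a given one, for $j\ge1$. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathcal T_k$, with $|\mathcal U|\le25^m$.

*Step 2: exceptional sets.* For $g,g'\in\mathcal V$ and $u\in\mathcal U$, put $\rho=r+\|g-g'\|$ and
$$E=\big\{(x,x')\in\mathcal B^2:\ \langle u,I_k(x)-I_k(x')\rangle\ge\Lambda_0d(x,x')/n+C_2\eta\rho\big\}.$$
This set is compact, because $d$ is lower semicontinuous.

We claim that every coupling of $P_g$ and $P_{g'}$ gives $E$ probability less than $e^{-Hn\rho^2}$, provided that $C_2$ is large in terms of $H$ and $K$. Otherwise, condition such a coupling on $E$, and let $Q,Q'$ be the resulting marginals. Their densities relative to $P_g,P_{g'}$ are at most $e^{Hn\rho^2}$. Lemma S3 gives
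$$D(Q\|P_g)+D(Q'\|P_g)\le\{H+C(H+1)\}n\rho^2<C_2^2n\rho^2 .$$
Averaging the inequality that defines $E$ now contradicts Lemma S5. This proves the claim.

Strassen's theorem (Strassen, 1965; Villani, 2003, Theorem 1.27) states that the largest probability of a compact set $E$ under such couplings equals
$$\inf\{P_g(O)+P_{g'}(O'):\ E\subset(O\times\mathbb R^n)\cup(\mathbb R^n\times O')\},$$
where the infimum is over Borel sets. By outer regularity, we can choose such $O,O'$ open, with $P_g(O)+P_{g'}(O')\le2e^{-Hn\rho^2}$. Assign $O$ to $g$ and $O'$ to $g'$. Let $O_g$ be the union of all sets assigned to $g$.

Grouping the $g'$ according to $(j-1)r\le\|g-g'\|<jr$ gives, for $H$ large,
$$P_g(O_g)\le4\cdot25^m\sum_{j\ge1}(3K^4j)^{2m}e^{-Hmj^2}\le e^{-Hm/2}.\tag{S7}$$
Define the compact set
$$G_m=\bigcup_{g\in\mathcal V}\big\{x\in\mathcal B\setminus O_g:\ \|I_k(x)-\Pi_kg\|\le C_1r\big\}.$$

*Step 3: two series in $G_m$.* Let $x,x'\in G_m$ belong to the pieces indexed by $g,g'$, and put $\Delta=\|I_k(x)-I_k(x')\|$. For every $u\in\mathcal U$, the pair $(x,x')$ lies outside the corresponding set $E$. Using (S6),
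$$\Delta\le2\Lambda_0d(x,x')/n+2C_2\eta\{r+K^4(\Delta+2C_1r)\}.$$
If $\eta\le1/(4C_2K^4)$, it follows that
$$\|I_{m\wedge p}(x)-I_{m\wedge p}(x')\|\le C_3\eta\sqrt{m/n}+4\Lambda_0d(x,x')/n\qquad(x,x'\in G_m).\tag{S8}$$

*Step 4: the clean series lies in these sets.* Let $k_0$ minimize $R_k$, and put $m^*=\lceil nR_{k_0}/\sigma^2\rceil$. Then $m^*\ge k_0$ and $m^*\ge nR^*/K$. We may assume that $m^*$ exceeds any given constant depending on $(K,\nu)$, since otherwise the probability bound in the theorem is vacuous for large $C$.

Let $m\ge m^*$. Then $k=m\wedge p\ge k_0$, so $b_k\le R_{k_0}\le Cr^2$. Assumption 1 gives $\sum_{j>k}|a_j|\le Ck^{-\nu/2}$. Hence $\sigma^2|1-\sum_{j\le k}a_je^{ij\omega}|^{-2}$ belongs to $\mathcal F_k$, and by (S1) its distance from $f$ is at most $C\sqrt{b_k}$. Some $g\in\mathcal V$ therefore satisfies $\|f-g\|\le Cr$.

By (S4) and Lemma S2, for $C_1$ large,
$$P_f\{X\in\mathcal B,\ \|I_k(X)-\Pi_kg\|>C_1r\}\le2e^{-m}.$$
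If $P_f(O_g)>0$, apply Lemma S3 to $Q=P_f(\cdot\mid O_g)$. Together with (S7), it gives
$$Hm/2\le-\log P_g(O_g)\le D(Q\|P_g)\le C\{-\log P_f(O_g)+m\}.$$
Thus $P_f(O_g)\le e^{-m}$ for $H$ large. Summing over $m$ and using Lemma S1, we find that $X\in\bigcap_{m\ge m^*}G_m$ with probability at least $1-2n^{-4}-5e^{-m^*}$.

*Step 5: the repair.* Let $(\widehat m,\widetilde X)$ minimize
$$C_3\eta\sqrt{m/n}+4\Lambda_0d(x,Y)/n\quad\text{over }m\ge1,\ x\in\bigcap_{l\ge m}G_l,$$
and put $\mathcal C_\delta(Y)=\widetilde X$, or $0$ if no pair is feasible. The sets are compact and $d$ takes finitely many values. A Borel minimizer is therefore obtained by breaking ties first by $m$, then by the set of changed coordinates, and then lexicographically. The same convention applies to $\mathcal C^\circ$.

On the event of Step 4, $(m^*,X)$ is feasible. Now let $k\le p$ be arbitrary, and apply (S8) with $m=\max(k,\widehat m,m^*)$. Minimality gives
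$$\begin{aligned}\|I_k(\widetilde X)-I_k(X)\|&\le C_3\eta\frac{\sqrt k+\sqrt{\widehat m}+\sqrt{m^*}}{\sqrt n}+4\Lambda_0\frac{d(\widetilde X,Y)+d(X,Y)}n\\&\le C_3\eta\frac{\sqrt k+2\sqrt{m^*}}{\sqrt n}+8\Lambda_0\frac{d(X,Y)}n .\end{aligned}$$
Both $k/n$ and $m^*/n$ are at most $KR_k$. Taking also $\eta\le\delta/(3C_3\sqrt K)$ proves (2) with $\Lambda(\delta)=8\Lambda_0$. ∎

### S4 Proof of Theorem 3

In case (a), let $\delta_n\to0$ so slowly that Theorem 2 applies at sample size $n$ and $\delta_n':=\delta_n+\Lambda(\delta_n)\alpha_n\to0$. In case (b), apply Theorem 1 with $\delta=\sqrt{\alpha_n}$. Put
$$\epsilon_n=\delta_n'+\sqrt{\alpha_n}+p/\sqrt n+p^{-1}+N_n^{-1/4},\qquad\kappa_n=1\wedge\sqrt{\epsilon_n},\qquad v=\sigma^2/n .$$
All $O_p$ statements below hold simultaneously over the indices and weights, and uniformly over models and adversaries. Since $R^*\le R_k$, both cases give
$$\|I_k(\widetilde X)-I_k(X)\|=O_p(\epsilon_n)\sqrt{R_k}.\tag{S9}$$

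*Step 1: the clean scores.* Let $\Gamma_k$ be the leading $k\times k$ block of $\Gamma$. Let $\boldsymbol q_{(k)}$ collect the Fourier coefficients of $\{I_k(X)-\Pi_kf\}A_k$ at lags $1,\ldots,k$. By the population Yule–Walker equations, the term $\Pi_kf$ contributes zero to these coefficients. Put $z_j=n^{-1}\sum_{t=1}^ne_tX_{t-j}$ and $\boldsymbol z_{(k)}=(z_1,\ldots,z_k)^T$. This vector has mean zero and covariance $v\Gamma_k$.

Let $B$ be the backshift operator, and let $P$ be the projection onto times $1,\ldots,n$. The $j$th coordinate of $n(\boldsymbol q_{(k)}-\boldsymbol z_{(k)})$ is a quadratic form in $(X_t)$ with matrix
$$\begin{aligned}PA_k(B)^TB^jP-A(B)^TPB^j={}&[P,A_k(B)^T]B^jP+A_k(B)^TP[B^j,P]\\&+\{A_k(B)-A(B)\}^TPB^j,\end{aligned}$$
where brackets denote commutators. Since $\|[P,B^i]\|_F^2=2i$ for $i\le k$, (S1) bounds the squared Frobenius norms of the three terms by $Ck$, $Ck$ and $Cnb_k$. Also $\|\mathrm E\boldsymbol q_{(k)}\|\le Ck/n$ by (S1) and (S4). Hence (S3) gives
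$$\mathrm E\|\boldsymbol q_{(k)}-\boldsymbol z_{(k)}\|^2\le CkR_k/n .$$
Dividing by $R_k$ and summing over $k\le p$ shows that $\|\boldsymbol q_{(k)}-\boldsymbol z_{(k)}\|=O_p(\epsilon_n)\sqrt{R_k}$.

The same bound shows that the $L_2$ norm of $\|\Gamma_k^{-1/2}\boldsymbol q_{(k)}\|$ is $\sqrt{vk}+O(\epsilon_n\sqrt{R_k})$. Apply Lemma S2 to this variable with $t=\sqrt{nR_k}$. Since $nR_k\ge(k/K)\vee N_n$, the failure probabilities have a sum tending to zero. Therefore
$$\|\Gamma_k^{-1/2}\boldsymbol z_{(k)}\|^2=vk+O_p(\epsilon_n)R_k .$$

Next, $J_k=(\boldsymbol a_{(p)}-\boldsymbol a_{(k)})^T\boldsymbol z_{(p)}$ is a centered quadratic form with matrix $n^{-1}A(B)^TP\{A_k(B)-A_p(B)\}$. Its Frobenius norm is at most $C\sqrt{b_k/n}$. By (S3),
$$\sum_k\mathrm E(J_k/R_k)^4\le C\sum_k(nR_k)^{-2}\le C/N_n .$$
Thus $J_k=O_p(\epsilon_n)R_k$.

*Step 2: the candidate estimators.* Let $\widetilde\Gamma_k$ be the sample version of $\Gamma_k$ computed from $\widetilde X$. By (S4), (S9) and $pR_p\le C$,
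$$\|\widetilde\Gamma_{p+1}-\Gamma_{p+1}\|_{\rm op}\le\sqrt{2p+1}\,\|I_p(\widetilde X)-\Pi_pf\|=O_p(\epsilon_n).\tag{S10}$$
The vector $\widetilde\Gamma_k(\widetilde{\boldsymbol a}_{(k)}-\boldsymbol a_{(k)})$ is $\boldsymbol q_{(k)}$ with $X$ replaced by $\widetilde X$. Hence (S1), (S9), (S10) and Step 1 give
$$\big\|\widetilde{\boldsymbol a}_{(k)}-\overline{\boldsymbol a}_{(k)}\big\|=O_p(\epsilon_n)\sqrt{R_k},\qquad\text{where }\ \overline{\boldsymbol a}_{(k)}=\boldsymbol a_{(k)}+\Gamma_k^{-1}\boldsymbol z_{(k)} .$$
For $k\le l$, the orthogonality of nested projections yields
$$\langle\overline{\boldsymbol a}_{(k)}-\boldsymbol a,\overline{\boldsymbol a}_{(l)}-\boldsymbol a\rangle_\Gamma=b_l+\|\Gamma_k^{-1/2}\boldsymbol z_{(k)}\|^2-(J_k-J_l).$$
It follows that
$$\langle\widetilde{\boldsymbol a}_{(k)}-\boldsymbol a,\widetilde{\boldsymbol a}_{(l)}-\boldsymbol a\rangle_\Gamma=b_l+vk+O_p(\epsilon_n)(R_k+R_l).\tag{S11}$$
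With $\overline R(\boldsymbol w)=\sum_kw_kR_k$, summation gives
$$L\{\widetilde{\boldsymbol a}(\boldsymbol w)\}=R(\boldsymbol w)+O_p(\epsilon_n)\overline R(\boldsymbol w).\tag{S12}$$
This expansion also holds for clean data, because (S9) is trivial when $\widetilde X=X$.

*Step 3: the criterion.* For $k\le l$, $\widetilde\sigma_k^2-\widetilde\sigma_l^2$ is the squared distance between $\widetilde{\boldsymbol a}_{(k)}$ and $\widetilde{\boldsymbol a}_{(l)}$ in the metric $\widetilde\Gamma_p$. By (S10) and (S11), it equals
$$b_k-b_l+v(l-k)+O_p(\epsilon_n)(R_k+R_l).$$
Comparing each order with a minimizer of $R_k$, we obtain
$$\widetilde\sigma_k^2=c_n+b_k-vk+O_p(\epsilon_n)R_k,$$
where the random variable $c_n$ does not depend on $k$. Moreover, (S10) and $b_p\le C/p$ give $\widetilde\sigma_p^2=\sigma^2+O_p(\epsilon_n)$.

Orthogonality of the residuals gives $\widetilde\sigma^2\{\widetilde{\boldsymbol a}(\boldsymbol w)\}=\sum_{k,l}w_kw_l\widetilde\sigma_{k\vee l}^2$. Since $k+l-(k\vee l)=k\wedge l$,
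$$C_n(\boldsymbol w)=c_n+R^\kappa(\boldsymbol w)+O_p(\epsilon_n)\overline R(\boldsymbol w),\qquad R^\kappa=(1-\kappa)R+\kappa\overline R .$$
Because $\overline R\le R^\kappa/\kappa$, it follows that $R^\kappa(\widehat{\boldsymbol w})\le\{1+O_p(\epsilon_n/\kappa)\}\min_{\boldsymbol w}R^\kappa(\boldsymbol w)$ for $\kappa\in\{\kappa_n,1\}$. For $\kappa=1$, this and (S12) prove the claim about $\widehat k$.

*Step 4: the best weights.* Put $W_j=\sum_{k\ge j}w_k$ and $\theta_j=b_{j-1}-b_j\ge0$, where $b_0=L(0)$. Then
$$R(\boldsymbol w)=b_p+\sum_{j\le p}\{(1-W_j)^2\theta_j+vW_j^2\},\qquad\overline R(\boldsymbol w)=b_p+\sum_{j\le p}\{(1-W_j)\theta_j+vW_j\}.$$
In particular, $R\le\overline R$.

Let $\boldsymbol w^*$ minimize $R$. Consider a maximal block $S$ of indices on which $W_j^*$ has a common value $W\in(0,1)$. This value can be moved slightly in either direction, so $(1-W)\sum_{j\in S}\theta_j=Wv|S|$. The block therefore contributes $Wv|S|$ to $R$ and $2Wv|S|$ to $\overline R$. Indices with $W_j^*\in\{0,1\}$ contribute equally to both. Hence
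$$R^*\le\min_kR_k\le\overline R(\boldsymbol w^*)\le2R^*.\tag{S13}$$

For $\kappa=\kappa_n$, Step 3 now gives
$$R^*\le R(\widehat{\boldsymbol w})\le R^{\kappa}(\widehat{\boldsymbol w})\le\{1+o_p(1)\}(1+\kappa_n)R^*.$$
The remainder in (S12) is $O_p(\epsilon_n/\kappa_n)R^\kappa(\widehat{\boldsymbol w})=o_p(R^*)$. This proves (4). ∎

### S5 Proof of Theorem 4

Put $\epsilon=\alpha^2/400$. Suppose that the supremum in the theorem tends to zero along a subsequence, and work along that subsequence.

*Step 1: a prior.* Let $k=\lceil3N_n\rceil$, which is at most $p$ for large $n$. Choose a smooth symmetric density supported in some interval $[-M,M]$, with variance one and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density has these properties. Draw $\sqrt n\,a_1,\ldots,\sqrt n\,a_k$ independently from it. Set $a_j=0$ for $j>k$ and $\sigma=1$, and take Gaussian innovations.

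Let $\boldsymbol a^\pm$ be obtained by adding $\pm(\alpha/14)\sqrt{k/n}$ to $a_1$. For $\boldsymbol a$ and $\boldsymbol a^\pm$, we have $\sum_j|a_j|=O(k/\sqrt n)\to0$ and $\sum_jj^{1+\nu}a_j^2=O(k^{2+\nu}/n)\to0$. Assumption 1 therefore holds, and the spectral densities $f,f^\pm$ tend uniformly to one. In each of these models, $L$ is asymptotically equivalent to squared Euclidean error.

By the law of large numbers, the models $\boldsymbol a^\pm$ satisfy $nb_l=(k-l)_++o_p(k)$ uniformly in $l\ge1$. Thus, uniformly in $\boldsymbol w$,
$$nR(\boldsymbol w)=\sum_{j\le k}(1-W_j)^2+\sum_{j\le p}W_j^2+o_p(k).$$
Minimizing gives $nR^*/k\to1/2$ in prior probability. With probability tending to one, both models belong to $\mathcal G_n$, and their budgets exceed $\alpha\sqrt{nk}/2$.

*Step 2: the adversary.* Define $S=\{T(f)-\mathrm{Id}/2\}^{1/2}$ and $S^\pm=\{T(f^\pm)-\mathrm{Id}/2\}^{1/2}$. For large $n$, these matrices are at least $\mathrm{Id}/2$, so
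$$\|S-S^\pm\|_{\rm op}\le\|f-f^\pm\|_\infty\le3(\alpha/14)\sqrt{k/n}.$$
Draw $Z\sim\mathcal N(0,\mathrm{Id})$. Given $Z$, couple $\mathcal N\{(S^\pm Z)_t,1/2\}$ and $\mathcal N\{(SZ)_t,1/2\}$ maximally, independently over $t$. This gives a coupling of $X^\pm\sim P_{f^\pm}$ and $Y'\sim P_f$.

Conditionally on $Z$, the count $d(X^\pm,Y')$ is a sum of independent indicators. On the event $\|Z\|\le2\sqrt n$, its mean and variance are at most
$$\|(S-S^\pm)Z\|_1\le6(\alpha/14)\sqrt{nk}.$$
By Chebyshev's inequality, $d(X^\pm,Y')\le\alpha\sqrt{nk}/2$ with probability tending to one. The adversary draws $Y'$ from its conditional law given $X^\pm$. It reports $Y'$ if the budget permits, and $X^\pm$ otherwise.

*Step 3: the contradiction.* Draw $\boldsymbol a$ from the prior and then $Y'\sim P_f$. Our supposition and Steps 1 and 2 imply that, with probability tending to one,
$$\|\widehat{\boldsymbol a}(Y')-\boldsymbol a^\pm\|^2\le(1/2+\epsilon)k/n\quad\text{for both signs.}$$
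The parallelogram identity then gives
$$\|\widehat{\boldsymbol a}(Y')-\boldsymbol a\|^2\le\Big(\frac12+\epsilon-\frac{\alpha^2}{196}\Big)\frac kn\le\Big(\frac12-\epsilon\Big)\frac kn .$$
Project the estimator onto the cube $[-M/\sqrt n,M/\sqrt n]^k$. This does not increase its squared error, and bounds that error by $4M^2k/n$. The projected estimator therefore has Bayes risk at most $\{1/2-\epsilon+o(1)\}k/n$ for clean data.

On the other hand, $\partial f/\partial a_j=2\cos(j\omega)+o(1)$ uniformly. The Fisher information of $P_f$ for $a_j$ is thus at most
$$\tfrac12\|T(f)^{-1}\|_{\rm op}^2\,n\|\partial f/\partial a_j\|^2=n\{1+o(1)\}.$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter from below by the reciprocal of the sum of the mean Fisher information and the prior information. Apply it to each $a_j$, conditionally on the other coefficients. The Bayes risk is at least
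$$\frac{k}{n\{2+\epsilon+o(1)\}}\ge\Big\{\frac12-\frac\epsilon4-o(1)\Big\}\frac kn,$$
which is a contradiction. ∎
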